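# Quantum Non-Identical Mean Estimation: The Optimal Error under Arbitrary Drift, Corrupted Oracles and Unbounded Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal error for estimating $\mu$ from $T$ different quantum random variables, each of which may be queried only $m$ times. The means may deviate from $\mu$ by any amount $\delta$, up to $k$ oracles may be arbitrary, and the failure probability is $\gamma$. Let $\alpha=(k+\ln(1/\gamma))/T$ be below a small constant. For sub-Gaussian variables with parameter $K$ and every $m\ge2$, the optimal error is
$$\delta+\Theta\Big(\frac{K\alpha}{m}+\frac{K\alpha\sqrt{\ln(1/\alpha)}}{m^2}\Big).$$
We also give tight bounds for bounded variables and for variables with $p\ge2$ moments. The estimators of Hu, Li, Wang, Xue, Zhang and Zhong need logarithmic $m$, need $\delta$ to be a constant factor below the target error, and lose logarithmic factors. Our algorithm turns each oracle into a coin whose bias tells on which side of a threshold its mean lies, and adds the biases in a quantum counter. The matching lower bounds come from the polynomial method.

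## 1 Introduction

Estimating the mean of a random variable with variance $\sigma^2$ to error $\epsilon$ takes $\Theta(\sigma^2/\epsilon^2)$ classical samples. A quantum computer that can run the sampling process forwards and backwards needs only $O(\sigma/\epsilon)$ runs. This was shown up to logarithmic factors by Montanaro [12], and without them by Kothari and O'Donnell [10]. Both algorithms call one fixed unitary many times.

Hu et al. [9] asked what remains of the speed-up when the process keeps changing. In their model there are $T$ oracles, each usable $m$ times, whose means lie within $\delta$ of $\mu$. The distributions and the garbage states are otherwise unrelated. Their main theorem assumes $\delta<c\epsilon$ for a constant $c<1$, and $m=\Omega(\log(K/\epsilon))$. It reaches error $\epsilon$ with

- $O(\frac K\epsilon\log\frac K\epsilon)$ queries for variables in an interval of length $K$;
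- $O(\frac K\epsilon\log^{3/2}\frac K\epsilon)$ queries for sub-Gaussian variables with parameter $K$.

They also give two lower bounds: $T=\Omega(1/(\epsilon m^2))$ for Bernoulli variables, and no speed-up at $m=1$ if the workspace is small.

Later work has similar restrictions. Oshio, Wada and Yamamoto [14] estimate one fixed amplitude on $P$ parallel registers with $O(1/\epsilon+P\log P)$ queries, so each register still makes logarithmically many calls. A recent drift lemma for quantum bandits [17, Lemma 2] works at resolutions above a constant multiple of the drift. We ask for the optimal error when $m$ is arbitrary, when the drift is much larger than the statistical error, and when some oracles violate the promise altogether.

### 1.1 Contributions

We consider three classes of random variables, each with a scale $K$:

- **bounded:** $X\in[L,H]$, with $K=H-L$;
- **sub-Gaussian:** $\Pr[|X-\mathbb EX|\ge t]\le2e^{-t^2/(2K^2)}$ for all $t\ge0$;
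- **$p$-th moment**, for $p\ge2$: $\mathbb E|X-\mathbb EX|^p\le K^p$.

**Theorem 1.1** (Theorems 3.5 and 4.4 combined). *Suppose that all but at most $k$ of the $T$ variables belong to one given class and have mean within $\delta$ of $\mu$. Let $m\ge2$, $\delta\ge0$, $0<\gamma\le1/3$, and*
$$\alpha:=\frac{k+\ln(1/\gamma)}{T}\le\frac1{200}.$$
*The optimal error attainable with probability $1-\gamma$ and $m$ queries per oracle is $\delta+\Theta(\mathcal E)$, where*
$$\mathcal E=\frac{K\alpha}{m}+\begin{cases}0&\text{bounded},\\ K\alpha\sqrt{\ln(1/\alpha)}\,/m^2&\text{sub-Gaussian},\\ K(\alpha/m^2)^{1-1/p}&p\text{-th moment}.\end{cases}\tag{1}$$
*The implied constants are absolute.*

The algorithm visits the oracles once, in the given order, and does not know $\delta$. The lower bound allows any adaptive order and any workspace.

The coefficient of $\delta$ is exactly one. In fact the output lies within $O(\mathcal E)$ of the interval spanned by the uncorrupted means, however long that interval is. For comparison, classical robust estimators for i.i.d. sub-Gaussian samples have error of order $K\sqrt{\ln(1/\gamma)/T}+K\frac kT\sqrt{\ln(T/k)}$ (see [11]). In (1), two queries per oracle improve the sampling term nearly quadratically, and further queries reduce the corruption term as well.

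The task of [9] is the case $k=0$, $\gamma=1/3$.

**Corollary 1.2.** *Let $k=0$, $\gamma=1/3$, $\epsilon>\delta$ and $n=K/(\epsilon-\delta)$. For $2\le m\le c_0n$, where $c_0>0$ is an absolute constant, the least number of oracles that allows error $\epsilon$ is*
$$\Theta\Big(\frac nm\Big),\qquad\Theta\Big(\frac nm+\frac{n\sqrt{\log n}}{m^2}\Big),\qquad\Theta\Big(\frac nm+\frac{n^{p/(p-1)}}{m^2}\Big)$$
*for the three classes respectively.*

*Proof.* Theorem 1.1 applies for $T\ge220$. Extra oracles can be ignored, so for small $c_0$ the lower bound at $T=220$ excludes all $T\le220$. Now solve (1) for $T$. The logarithmic term matters only when $m=O(\sqrt{\log n})$, and then $\log T=\Theta(\log n)$. ∎

For bounded variables this lowers the total budget $mT$ from $O(n\log n)$ to $\Theta(n)$. For sub-Gaussian variables it lowers the budget from $O(n\log^{3/2}n)$ to $\Theta(n+n\sqrt{\log n}/m)$. So the budget $O(n)$ is attainable exactly when $m=\Omega(\sqrt{\log n})$.

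The hypothesis $m\ge2$ is necessary.

**Theorem 1.3** (Theorem 4.2). *For $m=1$ the error is at least $\delta+K/(10\sqrt T)$, whatever the size of the workspace.*

The proof of the corresponding bound in [9] uses a parallel counting bound of Burchard [5], in which an error was later found [14]. Our proof does not use it.

### 1.2 Techniques

#### 1.2.1 Upper Bound

As in [10], we reduce estimation to comparisons with a threshold $a$. A comparison must be right whenever all the means exceed $a+r$, or all are below $a-r$. The difficulty is that their distances from $a$ are unequal and unbounded. If one accumulates a phase across oracles, a few distant means wrap it around the circle. Two ingredients avoid this.

The first is a *counter* that finds the common sign of many quantum coins as soon as their biases sum to a large constant. Each coin is computed and uncomputed, as in [7, 9]. When uncomputation fails, the counter has undergone a known unitary, which we undo in the manner of repeat-until-success circuits [15]. The counter is a wave packet on the integers, like a von Neumann pointer, so nothing wraps around.

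The second is a *coin* that uses $m/2$ queries and whose bias always has the sign of the clipped mean of $X-a$. It is built on the complex-phase Grover operator of [10] and the approximate eigenvector used there. We prepare that vector exactly, with a success flag. We then show that its eigenphase has the right sign for every size of the mean.

#### 1.2.2 Lower Bound

We use the polynomial method [1], which Nayak and Wu [13] applied to means. Random signs in the garbage states make the acceptance probability a polynomial of degree $m$ in each Bernoulli parameter. Bernstein's inequality gives the $1/m$ term. Markov's inequality gives the $1/m^2$ term, whose precursor is the Bernoulli bound of [9]. The dependence on $\gamma$ comes from Chebyshev extrapolation, as in [4], applied here to a Taylor polynomial. The dependence on $k$ comes from the classical contamination argument (see [6]), in which we only need to match $m$ moments.

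### 1.3 Organization

Section 2 gives the model and the known results we use. Section 3 proves the upper bound and Section 4 the lower bounds. Appendix A contains one calculation.

## 2 Preliminaries

### 2.1 Notations

We write $\mathrm i=\sqrt{-1}$, $x_+=\max\{x,0\}$ and $\operatorname{clip}_B(x)=\max\{-B,\min\{x,B\}\}$. The all-zero state of a register is $|\mathbf0\rangle$. Only queries are counted, and constants are not optimized.

### 2.2 Input Model

An *oracle* for a finitely supported real random variable $X$ is a unitary with
$$O_X|\mathbf0\rangle=\sum_x\sqrt{\Pr[X=x]}\,|\psi_x\rangle|x\rangle,$$
where the $|\psi_x\rangle$ are unknown unit vectors. A *query* applies $O_X$ or $O_X^\dagger$, possibly controlled. Every unitary on these registers is an oracle for some random variable.

**Task 2.1.** Oracles $O_{X_1},\dots,O_{X_T}$ are fixed in advance, and $\mu_i=\mathbb EX_i$. An unknown set of at least $T-k$ indices is *good*. For good $i$, the variable $X_i$ lies in the given class and $|\mu_i-\mu|\le\delta$. Using each oracle at most $m$ times, output $\tilde\mu$ with $\Pr[|\tilde\mu-\mu|\le\epsilon]\ge1-\gamma$. The guarantee must hold for all oracles and all $\mu\in\mathbb R$ that satisfy the promise.

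A *coin* is a unitary $U$ with a designated output qubit. Its *bias* is $\langle\mathbf0|U^\dagger ZU|\mathbf0\rangle\in[-1,1]$, where $Z$ is the Pauli operator on that qubit. By deferring measurements, any procedure with output $\pm1$ becomes a coin whose bias is the expected output.

### 2.3 Quantum Subroutines and Polynomial Inequalities

Theorem 1.1 of [10] states that $O(n)$ queries estimate $\mathbb EX$ to error $\sqrt{\operatorname{Var}X}/n$ with probability $2/3$. Taking the median of five runs for large $m$, and one sample for small $m$, gives the following form.

**Lemma 2.2** ([10]). *There is an absolute $C_0\ge1$ such that, for every $m\ge1$, at most $m$ queries estimate $\mathbb EX$ to error $C_0\sqrt{\operatorname{Var}X}/m$ with probability at least $3/4$.*

**Lemma 2.3** ([3, Lemma 2]). *Suppose a circuit prepares a state whose flagged component is $\sin\theta\,|\phi\rangle$, with $|\phi\rangle$ a unit vector and $0<\theta<\pi/2$. Apply $j$ rounds of amplitude amplification, with $j$ uniform in $\{0,\dots,\ell-1\}$, and measure the flag. This uses at most $2\ell-1$ calls to the circuit and its inverse. It succeeds with probability*
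$$\frac12-\frac{\sin4\ell\theta}{4\ell\sin2\theta},$$
*and on success the state is exactly $|\phi\rangle$.*

**Lemma 2.4** (see [2]). *Let $g$ be real and of degree at most $d$.*

1. *(Markov) If $g$ is a polynomial, then $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$.*
2. *(Bernstein) If $g$ is a trigonometric polynomial, then $\max_{\mathbb R}|g'|\le d\max_{\mathbb R}|g|$.*
3. *(Chebyshev) If $g$ is a polynomial and $t>0$, then $|g(0)|\le(3+\sqrt8)^d\max_{[t,2t]}|g|\le6^d\max_{[t,2t]}|g|$.*

## 3 Upper Bound

We construct the counter, then the coin, and then the estimator.

### 3.1 Finding the Common Sign of Non-Identical Coins

**Lemma 3.1.** *There is a procedure that takes coins $U_1,\dots,U_N$ in turn, applies each $U_i$ and $U_i^\dagger$ once, and outputs a sign. Suppose the biases $b_i$ are all nonnegative or all nonpositive, and that $S=\sum_ib_i$ satisfies $|S|\ge256$. Then the output is $\operatorname{sgn}S$ with probability at least $3/4$.*

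*Proof.* The counter has basis $|j\rangle$, $j\in\mathbb Z$, and position operator $Q|j\rangle=j|j\rangle$. Identify a joint state $\sum_j|j\rangle\Psi_j$ with the function $\Psi(t)=\sum_je^{\mathrm ijt}\Psi_j$. Then
$$\|\Psi\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|\Psi(t)\|^2dt,\qquad Q=-\mathrm i\frac d{dt},$$
and incrementing the counter is multiplication by $e^{\mathrm it}$. The counter starts in $f(t)=\frac14\sum_{j=0}^{15}e^{\mathrm ijt}$.

On the counter and one ancilla qubit, let $A$ be multiplication by
$$A(t)=\begin{pmatrix}\sin t&\cos t\\ \cos t&-\sin t\end{pmatrix}.$$
This is a Hermitian unitary that moves the counter by one position. For each $i$, take a fresh ancilla $|0\rangle$ and a fresh coin register $|\mathbf0\rangle$, and do the following.

1. Apply $U_i$, then the unitary $(I+\mathrm iA\otimes Z)/\sqrt2$, then $U_i^\dagger$.
2. Controlled on the coin register not being $|\mathbf0\rangle$, apply $-\mathrm iA$.

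At the end, measure $Q$. Output $+1$ if it is positive and $-1$ otherwise. The counter stays in $[-2N,2N+15]$, so a finite register suffices.

Write $U_i^\dagger ZU_i|\mathbf0\rangle=b_i|\mathbf0\rangle+|\perp_i\rangle$ with $|\perp_i\rangle$ orthogonal to $|\mathbf0\rangle$. Let $|a_t\rangle=A(t)|0\rangle=\sin t\,|0\rangle+\cos t\,|1\rangle$. Since $A^2=I$, at each $t$ the two steps leave the fresh registers in the unit vector
$$\phi_i(t)=\frac1{\sqrt2}\Big[\big(|0\rangle+\mathrm ib_i|a_t\rangle\big)|\mathbf0\rangle+|0\rangle|\perp_i\rangle\Big].$$
The garbage term does not depend on $t$. The derivative of $|a_t\rangle$ is the unit vector $\cos t\,|0\rangle-\sin t\,|1\rangle$, which is orthogonal to $|a_t\rangle$. Hence
$$\langle\phi_i,-\mathrm i\phi_i'\rangle=\tfrac12b_i\cos t,\qquad\|\phi_i'\|^2=\tfrac12b_i^2.$$
So $-\mathrm i\phi_i'=\frac12b_i\cos t\;\phi_i+\xi_i$, where $\xi_i(t)\perp\phi_i(t)$ and $\|\xi_i(t)\|^2\le b_i^2/2$.

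The final state is $\Psi=f\Phi$ with $\Phi=\bigotimes_i\phi_i$. Let $\Xi_i$ be $\Phi$ with its $i$-th factor replaced by $\xi_i$. The product rule gives
$$\Big(Q-\frac S2\Big)\Psi=-\mathrm if'\,\Phi-\frac S2(1-\cos t)f\,\Phi+f\sum_i\Xi_i.$$
We bound the three terms. First, $\|f'\|\le15$. Second, $(1-\cos t)f$ has four nonzero Fourier coefficients, each $\pm1/8$, so its norm is $1/4$. Third, the $\Xi_i(t)$ are pairwise orthogonal, and $\sum_ib_i^2\le|S|$ because the biases share a sign. Therefore, for $|S|\ge256$,
$$\|(Q-S/2)\Psi\|\le15+|S|/8+\sqrt{|S|/2}\le|S|/4.$$
By Chebyshev's inequality, $\Pr[|Q-S/2|\ge|S|/2]\le1/4$. ∎

### 3.2 A Coin with the Sign of the Mean

We need a measurement of the sign of a phase. Let $|\chi_\omega\rangle=\ell^{-1/2}\sum_{j=0}^{\ell-1}e^{\mathrm ij\omega}|j\rangle$.

**Lemma 3.2.** *For every even $\ell\ge2$ there is a measurement with outcomes $\pm1$ whose expected outcome $g(\omega)$ on $|\chi_\omega\rangle$ has the sign of $\sin\omega$ and satisfies*
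$$\tfrac14\min\{1,\ell|\sin\omega|\}\le|g(\omega)|\le\min\{1,\ell|\sin\omega|\}.$$

*Proof.* See Appendix A. ∎

**Lemma 3.3.** *Let $m\ge2$, $\sigma,B>0$, $a\in\mathbb R$ and $\Lambda=\sigma/m+B/m^2$. There is a coin that makes at most $m/2$ queries to $O_X$ and has the following property. Put $Y=\operatorname{clip}_B(X-a)$ and $y=\mathbb EY$. If $\operatorname{Var}X\le\sigma^2$ and $y\neq0$, then its bias $b$ satisfies*
$$b\operatorname{sgn}y\ \ge\ 2^{-16}\min\{1,|y|/\Lambda\}.$$

*Proof.* If $m<16$, draw one sample and output $+1$ with probability $(1+Y/B)/2$. The bias is $y/B$, and $B\le256\Lambda$.

Now let $m\ge16$. Set
$$\ell=2\lfloor m/16\rfloor\in[m/16,\,m/8],\qquad\kappa=\max\{5\sigma,B/\ell\},\qquad V=Y/\kappa.$$
Write $\nu=\mathbb EV$ and $s^2=\operatorname{Var}V$. Clipping is 1-Lipschitz, so it does not increase the variance. Thus $s^2\le1/25$ and $|V|\le\ell$.

Regard $V$ as a known diagonal operator on the value register, and let $|\psi\rangle=O_X|\mathbf0\rangle$. Following [10], define
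$$G=(2|\psi\rangle\langle\psi|-I)\,\frac{I+\mathrm iV}{I-\mathrm iV},\qquad|v\rangle=(I-\mathrm iV)|\psi\rangle,\qquad\rho=\langle v|v\rangle=1+s^2+\nu^2.$$
The operator $G$ is unitary and costs two queries.

*The procedure.* Prepare $|\psi\rangle$ and rotate a flag qubit so that its flagged amplitude is $(1-\mathrm iV)/(2\ell)$. This has modulus at most $1/\sqrt2$. The flagged component is $|v\rangle/(2\ell)$, with norm $\sin\theta\in[1/(2\ell),1/\sqrt2]$. Hence $\sin2\theta\ge1/(\sqrt2\,\ell)$, and Lemma 2.3 yields $|v\rangle/\sqrt\rho$ with probability at least $\frac12-\frac{\sqrt2}4>\frac18$.

On failure, output a uniformly random sign. On success, prepare $|\chi_0\rangle$ in a new register, apply $G^j$ controlled on its value $j$, and measure that register as in Lemma 3.2. In total there are fewer than $4\ell\le m/2$ queries.

Given success, the expected output is $\mathbb E\,g(\omega)$, where $e^{\mathrm i\omega}$ is drawn from the spectral measure of $G$ in the state $|v\rangle/\sqrt\rho$.

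*The spectral measure.* We have
$$G|v\rangle=(2|\psi\rangle\langle\psi|-I)(I+\mathrm iV)|\psi\rangle=|v\rangle+2\mathrm i\nu|\psi\rangle,\qquad\langle v|\psi\rangle=1+\mathrm i\nu.$$
Taking the inner product of the first identity with $|v\rangle/\rho$ gives
$$\mathbb E\sin\omega=\frac{2\nu}\rho,\qquad\mathbb E\cos\omega=1-\frac{2\nu^2}\rho.$$
Consequently
$$\mathbb E\sin^2\omega\le1-(\mathbb E\cos\omega)^2=\frac{4\nu^2}{\rho^2}(\rho-\nu^2)=(1+s^2)(\mathbb E\sin\omega)^2.$$
So $W=\sin\omega/\mathbb E\sin\omega$ has mean $1$ and variance at most $s^2$, whatever the size of $\nu$.

*The bias.* Let $\lambda=2\ell|\nu|/\rho$, so that $\ell\sin\omega\cdot\operatorname{sgn}y=\lambda W$. By Lemma 3.2,
$$g(\omega)\operatorname{sgn}y\ \ge\ \begin{cases}\frac18\min\{1,\lambda\}&W\ge\frac12,\\ 0&0\le W<\frac12,\\ -\min\{1,\lambda\}(1-W)^2&W<0.\end{cases}$$
The last case uses $\min\{1,\lambda|W|\}\le\min\{1,\lambda\}\max\{1,|W|\}$. Since $\Pr[W<1/2]\le4s^2$,
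$$\mathbb E\,g(\omega)\operatorname{sgn}y\ge\Big(\frac{1-4s^2}8-s^2\Big)\min\{1,\lambda\}\ge\frac1{16}\min\{1,\lambda\}.$$
If $|\nu|\le1$, then $\rho\le3$ and $\lambda\ge\frac23\ell|\nu|$. If $1<|\nu|\le\ell$, then $\rho\le3\nu^2$ and $\lambda\ge\frac23$. Also $\kappa/\ell\le256\Lambda$, so $\ell|\nu|\ge|y|/(256\Lambda)$. Altogether,
$$b\operatorname{sgn}y\ge\frac18\cdot\frac1{16}\cdot\frac23\cdot\frac1{256}\min\{1,|y|/\Lambda\}\ge2^{-16}\min\{1,|y|/\Lambda\}.\qquad∎$$

### 3.3 Mean Estimation under a General Tail Bound

The next theorem assumes nothing about the means.

**Theorem 3.4.** *Let $m\ge2$, $0<\gamma\le1/3$ and $\alpha\le1/200$. Suppose $\sigma>0$ and $h,\beta\ge0$ are given, and that at least $T-k$ good indices satisfy*
$$\operatorname{Var}X_i\le\sigma^2,\qquad\mathbb E(|X_i-\mu_i|-h)_+\le\beta.$$
*Let $\mathcal I$ be the smallest interval containing the good means. Algorithm 1 queries each oracle at most $m$ times, in turn. With probability at least $1-\gamma$,*
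$$\operatorname{dist}(\tilde\mu,\mathcal I)=O\Big(\beta+\frac{\sigma\alpha}m+\frac{h\alpha}{m^2}\Big).$$

> **Algorithm 1: Mean Estimation of Non-Identical Random Variables**
>
> 1. With $C_1$ a large absolute constant, set
> $$n_0=\lceil k+\ln(1/\gamma)\rceil,\quad r_j=\frac{C_0\sigma}m\Big(\frac23\Big)^j,\quad B=h+r_0,\quad\Lambda=\frac\sigma m+\frac B{m^2},\quad\eta=6\beta+C_1\alpha\Lambda.$$
> Let $J\ge0$ be the least index with $r_J\le\eta$.
> 2. Apply Lemma 2.2 to each of the first $32(n_0+1)$ oracles. Let $a_0$ be a median of the results.
> 3. For $j=0,\dots,J-1$:
>    - Take the next $R_j=32(n_0+J-j)$ blocks of $N_j=\lceil2^{24}\max\{1,6\Lambda/r_j\}\rceil$ consecutive oracles.
>    - Turn each oracle into a coin by Lemma 3.3 with $a=a_j$. Obtain one sign from each block by Lemma 3.1.
>    - Set $a_{j+1}=a_j\pm r_j/3$ according to the majority sign, breaking ties arbitrarily.
> 4. Output $\tilde\mu=a_J$.

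*Proof.* *Resources.* Each coin is run once forwards and once backwards, so its oracle is queried at most $m$ times. Since $\ln(1/\gamma)>1$, we have $n_0+1\le3\alpha T$. Step 2 therefore uses at most $96\alpha T\le T/2$ oracles.

Since $r_j\le C_0\Lambda$, we have $N_j=O(\Lambda/r_j)$. For $j<J$ we also have $r_j>\eta(3/2)^{J-1-j}$. Hence Step 3 uses
$$\sum_{j<J}R_jN_j=O\Big(\frac\Lambda\eta\Big)\sum_{d\ge1}(n_0+d)\Big(\frac23\Big)^d=O\Big(\frac{n_0}{C_1\alpha}\Big)=O\Big(\frac T{C_1}\Big)$$
oracles. This is at most $T/2$ when $C_1$ is large enough.

*Voting.* Consider $R=32(n_0+d)$ independent trials, all but $k$ of which succeed with probability at least $3/4$. The expected number of successes is at least $\frac34(R-k)\ge\frac58R$. By Hoeffding's inequality [8],
$$\Pr[\text{at most half succeed}]\le e^{-R/32}\le\gamma e^{-d}.\tag{2}$$

*Correctness.* We maintain the invariant $\operatorname{dist}(a_j,\mathcal I)\le r_j$. By (2), except with probability $\gamma/e$, more than half of the results in Step 2 are within $r_0$ of $\mathcal I$. Then so is their median.

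Condition on the history before round $j$, and assume the invariant holds at $j$. If $\operatorname{dist}(a_j,\mathcal I)\le r_j/3$, either move preserves it. Otherwise it suffices to move towards $\mathcal I$. By symmetry, assume $\mu_i-a_j>r_j/3$ for every good $i$. Clipping is monotone and $\operatorname{clip}_B(x)\ge x-(x-B)_+$, so
$$\mathbb E\operatorname{clip}_B(X_i-a_j)\ \ge\ \mathbb E\operatorname{clip}_B\Big(X_i-\mu_i+\frac{r_j}3\Big)\ \ge\ \frac{r_j}3-\beta\ \ge\ \frac{r_j}6.$$
Here we used $B\ge h+r_j/3$ and $r_j>\eta\ge6\beta$.

By Lemma 3.3, every good coin has bias at least $2^{-16}\min\{1,r_j/(6\Lambda)\}\ge256/N_j$. By Lemma 3.1, a block of good oracles returns $+1$ with probability at least $3/4$. The blocks are independent, and at most $k$ of them contain a bad oracle. By (2), the round fails with probability at most $\gamma e^{-(J-j)}$.

The total failure probability is at most $\gamma/e+\gamma/(e-1)<\gamma$. Otherwise $\operatorname{dist}(a_J,\mathcal I)\le\eta$. The theorem follows because $\Lambda=O(\sigma/m+h/m^2)$. ∎

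### 3.4 Bounded, Sub-Gaussian and Heavy-Tailed Random Variables

**Theorem 3.5.** *Under the hypotheses of Theorem 1.1, Algorithm 1 solves Task 2.1 with $\epsilon=\delta+O(\mathcal E)$.*

*Proof.* Since $\mathcal I\subseteq[\mu-\delta,\mu+\delta]$, it remains to choose the parameters in Theorem 3.4. Let $u=\alpha/m^2$.

For bounded variables take $\sigma=h=K$ and $\beta=0$.

For sub-Gaussian variables, integrating the tail gives $\operatorname{Var}X_i\le4K^2$. Take $\sigma=2K$ and $h=K\sqrt{2\ln(1/u)}\ge K$. Then
$$\mathbb E(|X_i-\mu_i|-h)_+\le\int_h^\infty2e^{-t^2/(2K^2)}dt\le\frac{2K^2}h\,u\le2Ku=:\beta.$$
Moreover $hu=K\alpha\sqrt{2\ln(1/\alpha)+4\ln m}\,/m^2=O(\mathcal E)$.

For the $p$-th moment class take $\sigma=K$, $h=Ku^{-1/p}$ and $\beta=K^p/h^{p-1}$. Then $\beta=hu=Ku^{1-1/p}$. ∎

## 4 Lower Bound

In this section the algorithm may use any workspace, make intermediate measurements, and choose adaptively which oracle to query. In every execution it queries each oracle at most $m$ times. We assume $\gamma\le1/3$ throughout, and for the bounded class we translate so that $L=0$.

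### 4.1 Reduction to Polynomials

Fix $w>0$. Call $q\in[0,1]$ *admissible* if $w\cdot\mathrm{Bernoulli}(q)$ belongs to the given class. If $w=K$, every $q$ is admissible for all three classes, because $|X-\mathbb EX|\le K$ and $2e^{-1/2}>1$.

**Lemma 4.1.** *Suppose Task 2.1 is solved with $\epsilon=\delta+\eta$, and let $q_0$ be admissible. There is a polynomial $P:[0,1]^T\to[0,1]$, of degree at most $m$ in each variable, such that:*

- *(a) $P\ge1-\gamma$ if all but at most $k$ coordinates equal $q_0$;*
- *(b) $P\le\gamma$ if all but at most $k$ coordinates equal one admissible $q$ with $w(q-q_0)>2\eta$.*

*Proof.* Given $(q_1,\dots,q_T)$, choose $c_i=\pm\sqrt{1-q_i}$ and $s_i=\pm\sqrt{q_i}$. Let the $i$-th oracle apply $\begin{pmatrix}c_i&-s_i\\ s_i&c_i\end{pmatrix}$ to a garbage qubit, and then write $0$ or $w$ according to that qubit. For every choice of signs, this is an oracle for $w\cdot\mathrm{Bernoulli}(q_i)$.

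Every query has entries that are affine in $(c_i,s_i)$. Along any sequence of measurement outcomes, the unnormalized amplitudes therefore have degree at most $m$ in each pair $(c_i,s_i)$. So $\Pr[\tilde\mu\le wq_0+\eta]$ has degree at most $2m$ in each pair. Average it over independent uniform signs. Only even powers of $c_i$ and of $s_i$ survive, which leaves a polynomial $P$ of degree at most $m$ in each $q_i$.

In case (a), the promise holds with $\mu=wq_0-\delta$, and a correct output is at most $wq_0+\eta$. In case (b), it holds with $\mu=wq+\delta$, and a correct output is at least $wq-\eta>wq_0+\eta$. ∎

### 4.2 Lower Bound for $m=1$

**Theorem 4.2.** *For each of the three classes, solving Task 2.1 with $m=1$ requires $\epsilon\ge\delta+K/(10\sqrt T)$.*

*Proof.* Suppose $\eta=\epsilon-\delta<K/(10\sqrt T)$. Take $w=K$, $q_0=1/2$ and $q=1/2+\Delta$, with $\Delta=1/(5\sqrt T)$. Lemma 4.1 gives $P(q_0,\dots,q_0)-P(q,\dots,q)\ge1/3$.

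Here $P$ is multilinear. So $P(q,\dots,q)$ is the expectation of $P$ at $T$ independent $\mathrm{Bernoulli}(q)$ bits, and likewise for $q_0$. The relative entropy of the first product distribution with respect to the second is at most $4T\Delta^2$. By Pinsker's inequality the difference is at most $\sqrt{2T}\,\Delta<1/3$, a contradiction. ∎

### 4.3 Lower Bound for $m\ge2$

We vary the Bernoulli parameter along two curves:
$$\text{(I)}\quad q(t)=\frac{1+\sin t}2,\quad M=m;\qquad\qquad\text{(II)}\quad q(t)=t,\quad M=2m^2.$$
In case (I), let $\mathcal F$ be the real trigonometric polynomials of degree at most $m$, with the supremum norm on $\mathbb R$. In case (II), let $\mathcal F$ be the real polynomials of degree at most $m$, with the supremum norm on $[0,1]$.

By Lemma 2.4, differentiation maps $\mathcal F$ to itself with norm at most $M$. If $g$ is a real polynomial of degree at most $m$, then $g\circ q\in\mathcal F$, and its norm is $\max_{[0,1]}|g|$.

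**Lemma 4.3.** *Let $0<t\le1/2$, and let $P:[0,1]^T\to[0,1]$ have degree at most $m$ in each variable. Suppose that*

- *$P\ge1-\gamma$ if all but at most $k$ coordinates equal $q(0)$;*
- *for every $t'\in[t,2t]$, $P\le\gamma$ if all but at most $k$ coordinates equal $q(t')$.*

*Then $t\ge\alpha/(101M)$.*

*Proof.* *Dependence on $k$.* On real polynomials of degree at most $m$, the functional $g\mapsto g(q(t))-g(q(0))$ has norm at most $Mt$ with respect to $\max_{[0,1]}|g|$. By the Hahn–Banach and Riesz representation theorems, it is integration against a signed measure $\nu_+-\nu_-$ on $[0,1]$ of total variation at most $Mt$. It vanishes on constants, so $\nu_+$ and $\nu_-$ have the same mass $\theta\le Mt/2$.

Write $\mathbf 1_x$ for the point mass at $x$. The probability measures
$$\pi_0=\frac{\mathbf 1_{q(0)}+\nu_+}{1+\theta},\qquad\pi_1=\frac{\mathbf 1_{q(t)}+\nu_-}{1+\theta}$$
have the same moments up to order $m$. Hence $P$ has the same expectation under $\pi_0^{\otimes T}$ and $\pi_1^{\otimes T}$.

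Under either measure, the expected number of coordinates away from the point mass is at most $T\theta$. So that number exceeds $k$ with probability at most $\zeta=T\theta/(k+1)$. The common expectation is therefore at least $2/3-\zeta$ and at most $1/3+\zeta$. It follows that $\zeta\ge1/6$, and so
$$k\le3TMt.\tag{3}$$

*Dependence on $\gamma$.* The function $F(t_1,\dots,t_T)=P(q(t_1),\dots,q(t_T))$ belongs to $\mathcal F$ in each variable and is bounded by $1$. The operator $\sum_i\partial/\partial t_i$ preserves the first property and multiplies the supremum norm by at most $TM$. Thus $f(x)=F(x,\dots,x)$ satisfies
$$|f^{(n)}(x)|\le(TM)^n\qquad\text{for all }n\ge0\text{ and }x\in[0,1].$$

Let $n\ge1$ be the largest integer with $6^{n-1}\gamma\le1/3$. Then $\ln(1/\gamma)<\ln3+n\ln6<3n$. Apply Lemma 2.4(3) to the Taylor polynomial of $f$ at $0$ of degree $n-1$. Bounding the remainder on $[t,2t]$ gives
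$$\frac23\le f(0)\le6^{n-1}\Big(\gamma+\frac{(2tTM)^n}{n!}\Big)\le\frac13+\frac16\Big(\frac{12e\,tTM}n\Big)^n.$$
Hence $n\le12e\,tTM$, and so $\ln(1/\gamma)\le98\,TMt$. Adding (3) gives $\alpha\le101Mt$. ∎

**Theorem 4.4.** *Under the hypotheses of Theorem 1.1, solving Task 2.1 requires $\epsilon\ge\delta+\Omega(\mathcal E)$.*

*Proof.* Write $\epsilon=\delta+\eta$. For either curve, let $t=\alpha/(200M)$, and suppose $q(t')$ is admissible for all $t'\in[0,2t]$. Then
$$2\eta\ge w\,(q(t)-q(0)).\tag{4}$$
Indeed, $q$ is increasing on $[0,2t]$. If (4) failed, Lemma 4.1 with $q_0=q(0)$ would give a polynomial that contradicts Lemma 4.3.

Use curve (I) with $w=K$. All parameters are admissible, so $\eta=\Omega(K\alpha/m)$ for all three classes.

Next use curve (II), and let $u=\alpha/m^2$, so that $t=u/400$. By (4), $\eta\ge wu/800$ whenever every $q\le u$ is admissible. Let $X=w\cdot\mathrm{Bernoulli}(q)$ with $q\le u$.

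For the sub-Gaussian class take $w=K\sqrt{\ln(1/u)}$. Then $\mathbb EX\le wu\le K$. The tail condition at level $x$ is trivial for $x\le K$ and for $x>w$. For $K<x\le w$,
$$\Pr[|X-\mathbb EX|\ge x]\le u\le2\sqrt u\le2e^{-x^2/(2K^2)}.$$
So $q$ is admissible, and $\eta=\Omega(K\alpha\sqrt{\ln(1/\alpha)}/m^2)$.

For the $p$-th moment class take $w=Ku^{-1/p}$. Since $p\ge2$,
$$\mathbb E|X-\mathbb EX|^p=w^pq(1-q)\big((1-q)^{p-1}+q^{p-1}\big)\le w^pq\le K^p.$$
So $q$ is admissible, and $\eta=\Omega(Ku^{1-1/p})$.

In each class $\eta$ is at least a constant times each term of (1), and hence at least a constant times their sum. ∎

## Appendix A. Proof of Lemma 3.2

We have $\frac\ell{2\pi}\int_{-\pi}^\pi|\chi_t\rangle\langle\chi_t|\,dt=I$. Let the measurement operators for $+1$ and $-1$ be the parts of this integral over $[0,\pi]$ and $[-\pi,0]$. In terms of the Fejér kernel $F(t)=\sin^2(\ell t/2)/(\ell\sin^2(t/2))$,
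$$g(\omega)=\frac1\pi\int_{\omega-\pi}^{\omega}F(t)\,dt-1,\qquad g(0)=0.$$
Since $\ell$ is even,
$$g'(\omega)=\frac{F(\omega)-F(\omega-\pi)}\pi=D(\omega)\cos\omega,\qquad D(\omega)=\frac{4\sin^2(\ell\omega/2)}{\pi\ell\sin^2\omega}.$$
So $g$ is odd and $g(\pi-\omega)=g(\omega)$. It suffices to treat $\omega\in[0,\pi/2]$, where $g$ is nondecreasing.

From $|\sin(\ell\omega/2)|\le\frac\ell2|\sin\omega|$ we get $D\le\ell/\pi$, and hence $g(\omega)\le\ell\sin\omega$. Also $g\le1$, because $g$ is the expectation of a sign.

If $\sin\omega\le1/\ell$, then $\ell\omega/2\le\pi/4$. In that range $\sin^2(\ell\omega/2)\ge\frac8{\pi^2}(\ell\omega/2)^2$, so $D\ge8\ell/\pi^3\ge\ell/4$. Integrating gives $g(\omega)\ge\frac14\ell\sin\omega$. For larger $\omega$, monotonicity gives $g(\omega)\ge1/4$. ∎
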